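# On Globally Regular Approximation of Functions with Monotonicity and Curvature Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCausland (2006) approximates non-decreasing concave functions, with their gradients and Hessians, by polynomials in a transformation $\phi$ of their arguments. The polynomials are guaranteed to be non-decreasing and concave only on a compact set fixed in advance. We require these properties on the whole non-negative orthant. We consider smooth increasing transformations that act coordinate by coordinate, satisfy $\phi_i(0)=1$ and have eventually monotone elasticities. For these, we show that the approximation theorem remains true if and only if $\int_1^\infty dx/(x\sqrt{\phi_i(x)})$ diverges for every $i$. We also find the exact order of the worst-case error on a box, for Lipschitz and Hölder classes of functions that are non-decreasing and concave on a larger box. Global regularity leaves the order unchanged when $\phi$ is bounded, and squares the required degree when $\phi$ is logarithmic. The same integral decides whether a prior on these polynomials can be both flexible and globally theoretically consistent.

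*Key words:* Flexible functional forms; Global regularity; Shape restrictions; Weighted polynomial approximation

## 1 Introduction

Utility and production functions are commonly required to be *regular*, meaning continuous, non-decreasing and concave. The requirement applies to all bundles, including those far from any that we observe. An econometrician who expands such a function in a basis would like the expansion to be *flexible*, so that it can come close to any regular function. It should also be *globally theoretically consistent*, so that it is regular at every bundle. Lau (1986), Diewert and Wales (1987) and Terrell (1996) discuss the conflict between these aims. Barnett (2002) stresses that imposing curvature without monotonicity does not resolve it.

Three lines of earlier work bear on the problem.

The first gives up global consistency. Building on Evard and Jafari (1994) and on work later published as Geweke and Petrella (2014), McCausland (2006, Result 2.2) uses polynomials in a transformation $\phi(x)$. His theorem says that a twice continuously differentiable function, regular on a compact set $\bar X$, can be approximated in the $C^2$ norm by such polynomials that are regular on $\bar X$. It gives no rate and says nothing outside $\bar X$. Curmei and Hall (2020) also impose their shape restrictions on a box. Minima of non-decreasing affine functions are globally regular and uniformly dense on compact sets, but they are neither smooth nor linear in their parameters.

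The second obtains global curvature without monotonicity. Shvedov (1982) shows that a convex function on a convex body is a uniform limit of polynomials convex on all of $\mathbb R^n$. Maizlish and Prymak (2015) treat weighted approximation on $\mathbb R^n$. Bondarenko, Prymak and Shevchuk (2026) prove a second-order Jackson estimate on the ball with globally convex approximants. These results cannot be extended to global regularity. A regular function on the orthant grows at most linearly, so a regular polynomial in $x$ is affine. For the same reason, a globally regular polynomial in $x_1^b,\dots,x_n^b$ has degree at most $1/b$.

The third concerns Bernstein's weighted approximation problem, which has no shape restrictions. Lubinsky (2007) surveys it, including the logarithmic integral conditions of Hall, Izumi and Kawata, and Carleson. Kononova (2020), completing work of Mergelyan, estimates the error of approximation of the Cauchy kernel. Koehler and Wu (2025) give rates for band-limited and smooth functions under Carleman's condition.

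In this paper we remove the restricted domain from the regularity requirement in McCausland's theorem. We work with smooth increasing coordinatewise transformations whose elasticities are eventually monotone. Among these, we identify exactly the ones for which globally regular polynomials are flexible. His logarithmic transformation is one of them. We also give matching upper and lower bounds on the error at each degree. To our knowledge, both the criterion and the rates are new.

We borrow two ideas. Repairing the shape of an approximant by adding a rapidly growing polynomial goes back to Shvedov, and is used in the two later papers on convex approximation just cited. Our unconstrained estimates, Claims A.2 and A.4, adapt the methods of the third line of work. The new difficulty is that the repair must itself be regular. It must therefore grow at most linearly in $x$, and still dominate the first two derivatives of the error everywhere. Claim A.3 constructs such a repair.

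Section 2 states and proves the approximation results. Section 3 applies them to priors, and Section 4 concludes. The appendix contains the four claims on which the proofs rest.

## 2 Globally Regular Classes of Functions

### 2.1 Domains and Norms

The theoretical domain is $X=[0,\infty)^n$. We fix boxes $\bar X=\prod_i[0,\bar x_i]$ and $X'=\prod_i[0,x_i']$, with $0<\bar x_i<x_i'$. We measure errors on $\bar X$ by
$$\|u\|_j=\max_{|\alpha|\le j}\ \sup_{\bar X}|\partial^\alpha u|,\qquad j=0,1,2.$$
The norm used by McCausland is $\|\cdot\|_2$.

A function has *margin* $\mu\ge0$ on a set if $\partial_iu\ge\mu$ for all $i$ and $\nabla^2u\preceq-\mu I$ there. For twice continuously differentiable functions on a box, margin zero is the same as regularity.

Let $s>2$, and write $s=r+\beta$ with $r$ an integer and $0<\beta\le1$. The *$s$-norm* of a function is the largest of the sup norms of its derivatives of order at most $r$ and the $\beta$-Hölder constants of its derivatives of order $r$. We use two classes of target functions:

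- $\mathcal U(s,\mu)$ consists of the functions on $X'$ with margin $\mu$ and $s$-norm at most one.
- $\mathcal L$ consists of the regular functions on $X'$ with Lipschitz constant at most one. These may have kinks.

### 2.2 A Parametric Functional Form

We call $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$ *admissible* if, for each $i$,

1. $\phi_i$ is infinitely differentiable on $[0,\infty)$, with $\phi_i'>0$ and $\phi_i(0)=1$;
2. the elasticity $\eta_i(x)=x\phi_i'(x)/\phi_i(x)$ is monotone on some half-line $[a,\infty)$.

Adding a constant to $\phi_i$ does not change the polynomials in $\phi$, so $\phi_i(0)=1$ is a normalization. We do not assume that $\phi_i$ is concave.

Let $\mathcal R_k$ be the set of functions $P\circ\phi$ that are **regular on all of $X$**, where $P$ is a polynomial of degree at most $k$ in each variable. Let $\mathcal R=\bigcup_k\mathcal R_k$. The worst-case error over a class $\mathcal U$ is
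$$\mathcal E_{k,j}(\mathcal U)=\sup_{u\in\mathcal U}\ \inf_{p\in\mathcal R_k}\|u-p\|_j .$$
The quantity that governs it is
$$\rho(k)=\min_i\rho_i(k),\qquad \rho_i(k)=\int_1^{e^k}\frac{dx}{x\sqrt{\phi_i(x)}}=\int_0^k\frac{dy}{\sqrt{\phi_i(e^y)}}. \tag{1}$$
The function $\rho$ is increasing and concave, and $\rho(0)=0$. It is unbounded exactly when
$$\int_1^\infty\frac{dx}{x\sqrt{\phi_i(x)}}=\infty,\qquad i=1,\dots,n. \tag{2}$$

Table 1 lists some admissible transformations. The second is McCausland's, up to an additive constant.

*Table 1: The order of $\rho(k)$*

| $\phi_i(x)$ | Order of $\rho(k)$ |
|---|---|
| bounded, such as $2-1/(1+x)$ | $k$ |
| $1+\log(1+x/\xi_i)$, $\xi_i>0$ | $k^{1/2}$ |
| $(1+\log(1+x))^a$, $0<a<2$ | $k^{1-a/2}$ |
| $(1+\log(1+x))^2$ | $\log(1+k)$ |
| $(1+\log(1+x))^a$, $a>2$ | $1$ |
| $(1+x)^b$, $b>0$ | $1$ |

Some condition on the tail of $\phi_i$ is needed in addition to (2). Suppose $\phi_i$ is unbounded and $\phi_i''\ge0$ at arbitrarily large points, as happens when small ripples are added to a logarithm. A non-decreasing polynomial of degree two or more in $\phi_i$ then has a positive second derivative at some of those points. So every member of $\mathcal R$ has degree at most one in $\phi_i$.

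### 2.3 Results

Constants $c$ and $C$ are positive and may change from line to line. They may depend on $\phi$, the boxes, $s$ and $\mu$, but not on the degree or on the member of a class being approximated. The symbol $\asymp$ denotes upper and lower bounds with such constants.

**Result 2.1 (Rates)** *Let $\phi$ be admissible and let $s>2$. There is a $\mu_0>0$ such that, for all $k\ge1$:*

*(a)* $\mathcal E_{k,2}(\mathcal U(s,0))\asymp\rho(k)^{2-s}$;

*(b)* $\mathcal E_{k,j}(\mathcal U(s,\mu))\asymp\rho(k)^{j-s}$ *for $0<\mu\le\mu_0$ and $j=0,1,2$;*

*(c)* $\mathcal E_{k,0}(\mathcal L)\asymp\rho(k)^{-1}$.

*Proof.* For the upper bounds, we may assume that (2) holds and that $k$ is large. Otherwise $\rho(k)$ is bounded and the constant $p=u(0)$ suffices. Put $N=k-3$. The appendix provides a frequency $\Omega\asymp\rho(k)$, a convolution kernel $K_\Omega$, a weight $W$ and a repair polynomial $B$. Claim A.2 gives approximations whose errors are small relative to $W$. Claim A.3 shows that a small multiple of $B$ compensates for such errors.

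Fix boxes $\bar X\subset X_1\subset X_2\subset X'$ with a vertex at the origin, each with sides strictly longer than those of the one before. Let $\chi_i$ be a smooth, non-decreasing, concave function on $[0,\infty)$ that is the identity on the $i$'th side of $X_2$ and is constant beyond $x_i'$. Put $\chi(x)=(\chi_1(x_1),\dots,\chi_n(x_n))$. If $u$ is regular on $X'$, then $u\circ\chi$ is regular on $X$ and equals $u$ on $X_2$.

A *lift* of a function $v$ on $X$ is a bounded function $f$ on $\mathbb R^n$, even in each variable, with
$$f\big(\sqrt{\phi_1(x_1)},\dots,\sqrt{\phi_n(x_n)}\big)=v(x),\qquad x\in X.$$
Suppose that, for each $i$, $v$ does not vary with $x_i$ beyond $x_i'$. Then $v$ has a lift whose $s$-norm is at most $C$ times that of $v$. To obtain it, treat each variable $w_i$ in turn. Continue $f$ as a constant for large $w_i$, extend across $w_i=1$ by a higher-order reflection, cut off near $w_i=0$, and extend evenly.

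Given a lift, Claim A.2 provides a polynomial $P$ and an error $E$ with $P\circ\phi=v+E\circ\phi$. If the lift has $s$-norm at most $C$, then (A.4) and (A.5) give
$$|t^\alpha\partial^\alpha E(t)|\le C\,\Omega^{|\alpha|-s}\,W(t),\qquad t\in\phi(X),\quad|\alpha|\le2. \tag{3}$$

*Upper bound in (a).* Take $v=u\circ\chi$ and $\lambda=C\Omega^{2-s}$, and set
$$p=(P+\lambda B)\circ\phi=v+(E+\lambda B)\circ\phi .$$
For $C$ large, (3) and Claim A.3 show that the last term is regular on $X$. Hence $p\in\mathcal R_k$. The bounds on $B$ in Claim A.3 give
$$\|p-u\|_{C^2(X_2)}\le C\Omega^{2-s},\qquad |p(x)-u(\chi(x))|\le C\Omega^{2-s}(1+|x|)^{2n/A}\quad(x\in X). \tag{4}$$
Here $A\ge4n$ is the free parameter of the appendix, on which the constants may depend.

*Upper bound in (b).* Let $\zeta$ be smooth, equal to one on $\bar X$ and zero on $X\setminus X_1$. By (4), there are a degree $k_0$, independent of $u$, and a $p_0\in\mathcal R_{k_0}$ so close to $u$ in $C^2(X_2)$ that $\tilde u=p_0+\zeta(u-p_0)$ has margin $\mu/2$ on $X_2$. Norms on a finite-dimensional space are equivalent, so $p_0$ has $s$-norm at most $C$ on $X_2$.

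Take $v=\zeta(u-p_0)$. Its lift $f$ vanishes as soon as some $w_i^2$ exceeds the maximum of $\phi_i$ on $X_1$. Points of $X\setminus X_2$ therefore correspond to points $w$ at distance at least $c$ from the support of $f$. At such points, the rapid decay of the kernel makes $f*K_\Omega$ and its first two derivatives $O(\Omega^{-s})$. So outside $\phi(X_2)$, (3) holds with $\Omega^{-s}$ in place of $\Omega^{|\alpha|-s}$.

With $\lambda=C\Omega^{-s}$, set
$$p=p_0+(P+\lambda B)\circ\phi=\tilde u+(E+\lambda B)\circ\phi .$$
Outside $X_2$ we have $\tilde u=p_0$, and Claim A.3 shows that $p$ has margin zero there. On $X_2$, (3) gives $\|p-\tilde u\|_{C^j(X_2)}\le C\Omega^{j-s}$. Thus $p$ has margin zero on $X_2$ too, once $k$ is large. Hence $p\in\mathcal R_k$. Since $\tilde u=u$ on $\bar X$, the bound follows.

*Upper bound in (c).* We may assume $u(0)=0$. Let $\tilde u$ be the infimum of the tangent planes of $u$ at interior points of differentiability. It extends $u$ to a regular function on $\mathbb R^n$ with Lipschitz constant at most one.

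Let $\Gamma\ge0$ be a Schwartz function on $\mathbb R^n$ with integral one and Fourier transform supported in $[-1,1]^n$. Put $\Gamma_h(x)=h^{-n}\Gamma(x/h)$. Let $\zeta$ now be smooth, compactly supported and equal to one near $X'$, and put $u_h=(\zeta\tilde u)*\Gamma_h$.

The function $\tilde u*\Gamma_h$ is regular and within $Ch$ of $\tilde u$. By the decay of $\Gamma$, it differs from $u_h$ by $O(h)$ in $C^2(X')$. Let $\ell$ be smooth, compactly supported and equal to $\sum_i\log(1+x_i)$ on $X'$. Then $u_*=u_h+Ch\ell$ is regular on $X'$ for $C$ large, and is within $O(h)$ of $u$ there.

Choose smooth even functions $\Psi_i$ on $\mathbb R$, constant for large $|w|$, with $\Psi_i(\sqrt{\phi_i(x)})=\chi_i(x)$. Then $f(w)=u_*(\Psi_1(w_1),\dots,\Psi_n(w_n))$ is a lift of $u_*\circ\chi$. Take $h=4\max_i\sup|\Psi_i'|/\Omega$.

For $|\xi|\le1/h$, consider $g=\exp(\mathrm i\xi\Psi_i)$. The function $g-g(\infty)$ has compact support. For $|\omega|\ge\Omega/2$, the phase $\xi\Psi_i(w)-\omega w$ has derivative at least $|\omega|/2$ in modulus, and each of its higher derivatives is $O(|\omega|)$. Repeated integration by parts shows that the Fourier transform of $g-g(\infty)$ is $O(|\omega|^{-M})$ there, for every $M$ and uniformly in $\xi$. Hence $g*K_\Omega-g=O(\Omega^{-M})$ in $C^2$ for every $M$. The same holds for products of such functions in the $n$ variables.

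By Fourier inversion, $u_h\circ\Psi$ is a superposition of these products with total mass $O(h^{-n})$. The term $Ch\,\ell\circ\Psi$ is $O(h)$ in $C^2$. So $f*K_\Omega-f=O(1/\Omega)$ in $C^2$, and (A.5) gives $|t^\alpha\partial^\alpha E|\le CW/\Omega$ for $|\alpha|\le2$. We finish as in (a), with $\lambda=C/\Omega$.

*Lower bounds.* Here we do not assume (2). Choose $i$ with $\rho_i(k)=\rho(k)$, and put $d=\min\{1,\phi_i(\bar x_i)-1\}$. Let $u_0$ be a positive multiple of $\sum_l\log(1+x_l)$ whose $s$-norm and Lipschitz constant on $X'$ are at most $1/2$. It has some margin $2\mu_0>0$ on $X'$. Let $\zeta$ be smooth, equal to one on $[0,\bar x_i]$ and zero beyond $x_i'$. Put
$$u_1(x)=u_0(x)+\zeta(x_i)\,Z(\phi_i(x_i)),$$
where $Z$ is chosen as follows. For (a) and (b), given an integer $m\ge1$, take
$$Z(t)=\delta m^{-s}\cos\Big(\frac{\pi(m+1)(t-1)}{d}-\frac{j\pi}2\Big).$$
For a small $\delta>0$ independent of $m$, both $u_0$ and $u_1$ belong to $\mathcal U(s,\mu_0)$ and are regular on $X$. The derivative $Z^{(j)}$ attains its extreme values with alternating signs at $m+2$ points of $[1,1+d]$. Its uniform distance there from the polynomials of degree at most $m$ is therefore at least $cm^{j-s}$.

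For (c), take $Z(t)=-\delta|t-1-d/2|$. The kink is concave, so $u_0,u_1\in\mathcal L$ for small $\delta$. Bernstein (1914) shows that $|t|$ is at uniform distance at least $c/m$ on $[-1,1]$ from the polynomials of degree at most $m$. So the same bound holds, with $j=0$ and $s$ replaced by $1$.

Suppose $p_0,p_1\in\mathcal R_k$ are within $\epsilon\le1$ of $u_0,u_1$ in $\|\cdot\|_j$. They are bounded by $C$ on $\bar X$. Monotonicity and concavity then bound them in modulus by $C(1+x_i)$ on the whole $i$'th axis. On that axis $p_1-p_0=P(\phi_i(x_i))$, for a univariate polynomial $P$ of degree at most $k$.

By the chain rule, $|P^{(j)}-Z^{(j)}|\le C\epsilon$ on $[1,1+d]$. By Claim A.4, $P^{(j)}$ is within $2^{-m}e^{C\rho_i(k)}$ of a polynomial of degree at most $m$ there. Thus
$$c\,m^{j-s}\le C\epsilon+2^{-m}e^{C\rho_i(k)}. \tag{5}$$
Take $m=\lceil C'\rho_i(k)\rceil$ with $C'$ large. Since $\rho_i(k)\ge\rho_i(1)>0$, the last term is then at most half of the left side. So $\epsilon\ge c\rho(k)^{j-s}$. Errors larger than one also satisfy a bound of this form. $\square$

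Result 2.1 measures the price of global regularity. If we require regularity only on $X'$, we may replace $\phi$ by a bounded admissible transformation that agrees with it there. The upper bounds then hold with $k$ in place of $\rho(k)$. The functions $u_0$ and $u_1$ show that even unconstrained polynomials of degree $k$ do no better in order. For the logarithmic transformation, $\rho(k)\asymp\sqrt k$, so global regularity squares the degree needed for a given worst-case accuracy.

The next result is the global version of McCausland's theorem. Its second part also gives approximation on the unbounded domain itself.

**Result 2.2 (Approximation)** *Let $\phi$ be admissible.*

*(a) Suppose (2) holds. Let $Y\subset X$ be compact and convex. Let $u$ be twice continuously differentiable on $X$, with $\nabla u\ge0$ and $\nabla^2u\preceq0$ on $Y$. Then for every $\epsilon>0$ there is a $p\in\mathcal R$ with $|\partial^\alpha(p-u)|<\epsilon$ on $Y$ for all $|\alpha|\le2$.*

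*(b) Suppose (2) holds. Let $u$ be regular on $X$, with $u(x)=o(|x|^\gamma)$ as $|x|\to\infty$ for some $\gamma>0$. Then*
$$\inf_{p\in\mathcal R}\ \sup_{x\in X}\frac{|u(x)-p(x)|}{(1+|x|)^\gamma}=0 .$$
*Every regular function on $X$ satisfies the growth condition when $\gamma>1$.*

*(c) Suppose (2) fails. Then for every box $\bar X$ there is an infinitely differentiable function, regular on $X$, that is not a uniform limit on $\bar X$ of members of $\mathcal R$.*

*Proof.* (a) Add a small positive multiple of $\sum_i\log(1+x_i)$ to $u$. The sum has positive margin on a compact convex neighborhood $Y^+$ of $Y$ relative to $X$. The minimum of its tangent planes at points of $Y^+$ is a regular function $\tilde u$ on $\mathbb R^n$ that agrees with it on $Y^+$.

Average $\tilde u(x+z)$ against a smooth probability density supported on small, strictly positive $z$. The average is smooth, regular on $X$, and as close to $u$ on $Y$ as we wish, with its first two derivatives. Apply Result 2.1(a), with $\bar X\supseteq Y$, to a small positive multiple of it.

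(b) Choose $\bar X$ so large that $u(x)-u(0)\le\epsilon(1+|x|)^\gamma$ outside it. Since $u(0)\le u\circ\chi\le u$, we have $|u-u\circ\chi|\le\epsilon(1+|x|)^\gamma$ on $X$. Averaging as in (a) gives a smooth regular function within $\epsilon$ of $u$ on $X'$. Apply the second bound of (4) to it, with $A\ge\max\{4n,2n/\gamma\}$, and let $k\to\infty$.

(c) Some $\rho_i$ is bounded. In the proof of the lower bound, use this $i$, with $j=0$, $s=3$ and $m=\lceil C'\sup_k\rho_i(k)\rceil$. Then $u_0$ and $u_1$ do not depend on $k$, and (5) bounds $\epsilon$ away from zero for all $k$. At least one of them is not a limit of members of $\mathcal R$. $\square$

## 3 Priors

Consider a prior on the degree and the coefficients of a polynomial in $\phi$. Following McCausland, we call it *flexible* if it gives positive probability to every $\|\cdot\|_2$-neighborhood of every twice continuously differentiable function that is regular on $\bar X$. He omits the constant term and works up to an additive constant, which changes nothing below. We call the prior *globally theoretically consistent* if it gives probability one to $\mathcal R$.

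**Result 3.1** *Let $\phi$ be admissible. A flexible and globally theoretically consistent prior exists if and only if (2) holds. In that case, the coefficients of the members of $\mathcal R_k$ form a convex cone with non-empty interior for all large $k$. Any prior that gives positive probability to infinitely many $k$, and whose conditional distribution given $k$ has this cone as its support, has both properties.*

*Proof.* Necessity follows from Result 2.2(c). Suppose (2) holds. Regularity is preserved by sums and positive multiples, so $\mathcal R_k$ is a convex cone. For $N=k-3$, the weight $W$ is at least a positive multiple of $\prod_it_i^k$. Claim A.3 then shows that $(B+E)\circ\phi\in\mathcal R_k$ whenever $E$ has degree at most $k$ in each variable and sufficiently small coefficients. So the interior is non-empty.

By Result 2.2(a), each neighborhood in the definition of flexibility meets $\mathcal R_k$ for all large $k$. The intersection is open relative to $\mathcal R_k$, and so has positive conditional probability. $\square$

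A prior of this kind does not depend on a restricted domain, and it is flexible on every box at once.

## 4 Conclusions

For admissible transformations, a single integral decides whether polynomials in $\phi$ can be both flexible and regular on the whole orthant. Its partial integrals give the exact order of the error in the three settings of Result 2.1. Bounded transformations attain the unconstrained order, the logarithm attains half the exponent, and powers fail.

Our transformations act coordinate by coordinate and have regular tails, whereas McCausland's compact-domain theorem allows more general ones. We have not determined the sharp uniform rate for smooth functions without a positive margin. Nor have we addressed simulation on the cones $\mathcal R_k$.

## A On Weighted Approximation and Regular Repairs

In Claims A.1 to A.3 we assume (2) and fix $A\ge4n$. Constants do not depend on $N$. When we treat a single coordinate, we omit its index and write $t=\phi(x)\in[1,t_\infty)$, where $t_\infty=\sup\phi\le\infty$.

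If $\eta$ stayed above a positive constant for large $x$, then $\phi$ would grow at least like a power and (2) would fail. So $\eta$ decreases to zero on some half-line $[a_0,\infty)$ with $a_0\ge1$. For $l\ge1$, define
$$a_l=\min\{x\ge a_0:\eta(x)\le1/(Al)\},\qquad\tau_l=\phi(a_l),\qquad J(t)=\#\{l\ge1:\tau_l\le t\}.$$
Then $\tau_l$ increases to $t_\infty$. We have $J=0$ for $x<a_0$, and $J=\lfloor1/(A\eta(x))\rfloor$ for $x\ge a_0$. Put
$$m_j(t)=\prod_{l=1}^j\frac t{2\tau_l},\qquad S(t)=\sum_{j=0}^Nm_j(t),\qquad H(t)=t^3S(t),$$
with $m_0=1$. In $n$ variables, the weight is $W(t)=\prod_iH_i(t_i)$.

**Claim A.1** *On $[1,t_\infty)$,*
$$3\le tH'/H\le J+5,\qquad tH''/H'\le J+10. \tag{A.1}$$
*Each derivative of $H$ is bounded on compact subsets of $[1,t_\infty)$, uniformly in $N$, and $H(\phi(x))\le C(1+x)^{2/A}$. Moreover, for $N\ge1$,*
$$\sigma:=\frac1\pi\int_{\mathbb R}\frac{\log S(w^2)}{1+w^2}\,dw\ \ge\ c\rho(N). \tag{A.2}$$

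*Proof.* For $r\ge1$ we have $m_{J+r}\le2^{-r}m_J$. The ratio $tH'/H$ is the average of $j+3$ with weights $m_j$. It lies between $3$ and $J+3+\sum_rr2^{-r}=J+5$. The ratio $tH''/H'$ is the average of $j+2$ with weights $(j+3)m_j$. It is at most $J+2+\sum_rr(1+r)2^{-r}=J+10$.

The series $\sum_jm_j$ has non-negative coefficients and radius of convergence $2t_\infty$. This gives the uniform bounds on derivatives. For $x\ge a_0$,
$$\sum_{l\le J(t)}\log\frac t{\tau_l}=\int_{a_0}^xJ(\phi(y))\,\eta(y)\,\frac{dy}y\le\frac1A\log x .$$
So $m_j\le2^{-j}(1+x)^{1/A}$ for all $x\ge0$. Since $\eta\to0$, we also have $t^3\le C(1+x)^{1/A}$. The growth bound follows.

The largest term of $S$ gives $\log S(t)\ge\sum_{l\le N}\log^+(t/2\tau_l)$. For $r\ge1$ we have $\int_{\mathbb R}\log^+(w^2/r^2)(1+w^2)^{-1}dw\ge2/r$. Hence $\sigma\ge cT$, where $T=\sum_{l\le N}\tau_l^{-1/2}$.

To compare $T$ with $\rho(N)$, put $g=\phi^{-1/2}$, so that $-g'=\eta g/(2x)$. Then $\tau_l^{-1/2}\ge\frac12\int_{a_l}^{a_N}\eta g\,dx/x$ for $l\le N$. Beyond $a_1$ we have $J\ge1/(2A\eta)$. Summing over $l$ gives
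$$T\ge\frac12\int_{a_1}^{a_N}J\eta g\,\frac{dx}x\ge\frac1{4A}\int_{a_1}^{a_N}g\,\frac{dx}x .$$
Also $T\ge Ng(a_N)\ge\int_{a_N}^{a_Ne^N}g\,dx/x$. Since $g\le1$, we obtain $\rho(N)\le\log a_1+(4A+1)T$. Finally $T\ge\tau_1^{-1/2}$, so $\rho(N)\le CT$. $\square$

Fix an even real Schwartz function $K$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Put $K_\Omega(w)=\Omega K(\Omega w)$. In $n$ variables, $f*K_\Omega$ means convolution with $\prod_iK_\Omega(w_i)$. By (A.2), we can choose $c_0>0$ so that
$$\Omega=c_0\rho(N)\quad\text{satisfies}\quad4\Omega\le\sigma_i\ \text{ for all }i. \tag{A.3}$$
We take $N$ large enough that $\Omega\ge1$. Write
$$\Delta_j(w)=\max_{|\beta|\le j}|\partial^\beta(f*K_\Omega-f)(w)| .$$
The kernel has integral one and all its other moments vanish. So if $f$ has $s$-norm at most $C$, Taylor's formula gives
$$\Delta_j\le C\Omega^{j-s},\qquad j=0,1,2. \tag{A.4}$$

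**Claim A.2** *Let $f\in C^2(\mathbb R^n)$ be bounded and even in each variable. There is a polynomial $P$, of degree at most $N+1$ in each variable, such that $E(t)=P(t)-f(w)$, with $w_i=\sqrt{t_i}$, satisfies*
$$|t^\alpha\partial^\alpha E(t)|\le C\big(\Delta_{|\alpha|}(w)+e^{-\Omega}\sup|f|\big)W(t),\qquad t\in[1,\infty)^n,\quad|\alpha|\le2. \tag{A.5}$$

*Proof.* We first approximate the kernel in one coordinate. The polynomial $S(z^2)$ has no real zeros. Reflect its zeros in the upper half-plane into the lower half-plane, and call the resulting polynomial $Q_0$. Then $|Q_0(w)|=S(w^2)$ for real $w$, and Poisson's formula gives, for real $a$,
$$\log|Q_0(a+\mathrm i)|=\frac1\pi\int_{\mathbb R}\frac{\log S(w^2)}{1+(w-a)^2}\,dw\ge\sigma .$$
The inequality holds because $\log S(w^2)$ is non-decreasing in $|w|$, and a Cauchy distribution gives the least mass to $\{|w|>r\}$ when it is centered at zero. Put $Q(z)=(z+\mathrm i)^2Q_0(z)$.

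The kernel is entire, and $|K_\Omega''(z)|\le Ce^{2\Omega}/(1+|z|^2)$ for $|\operatorname{Im}z|\le1$. For real $w$ and $y$, Cauchy's formula on this strip gives
$$K_\Omega''(w-y)=-\frac1\pi\operatorname{Im}\int_{\operatorname{Im}z=1}\frac{K_\Omega''(z-y)}{z-w}\,dz .$$
Insert the factor $1-Q(w)/Q(z)$ in the integrand. The right side becomes a real polynomial $\Pi(w,y)$ in $w$, of degree at most $2N+1$. On the line of integration, $|z-w|\ge1$ and $|Q(z)|\ge e^\sigma|z+\mathrm i|^2$. Therefore
$$\int_{\mathbb R}|\Pi(w,y)-K_\Omega''(w-y)|\,dy\le Ce^{2\Omega-\sigma}|Q(w)|\le Ce^{-2\Omega}(1+w^2)S(w^2).$$

Let $L(w,y)$ be the polynomial in $w$ that has second derivative $\Pi(w,y)$ and agrees with $K_\Omega(w-y)$ to first order at $w=0$. The last bound is non-decreasing in $|w|$. Integrating it from zero gives
$$\int_{\mathbb R}\big|\partial_w^j\big(L(w,y)-K_\Omega(w-y)\big)\big|\,dy\le Ce^{-2\Omega}(1+w^2)^2S(w^2),\qquad j\le2.$$
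In particular, $L(w,\cdot)$ is integrable for each $w$, and so are its coefficients.

In $n$ variables, $\int f(y)\prod_iL_i(w_i,y_i)\,dy$ is thus a polynomial of degree at most $2N+3$ in each $w_i$. Write each $L_i$ as the kernel plus an error, expand the product, and use $\int|K_\Omega^{(j)}|\le C\Omega^j$. The derivatives of order at most two of the difference between this polynomial and $f*K_\Omega$ are bounded by
$$C\Omega^2e^{-2\Omega}\sup|f|\ \prod_i(1+w_i^2)^2S_i(w_i^2).$$
Averaging over changes of sign of the $w_i$ preserves this bound and produces a polynomial $P(w_1^2,\dots,w_n^2)$.

Finally, $t\partial_t=\frac12w\partial_w$ and $t^2\partial_t^2=\frac14(w^2\partial_w^2-w\partial_w)$. Passing to the variables $t_i\ge1$ therefore costs at most a factor $C\prod_it_i$. This gives (A.5). $\square$

**Claim A.3** *There is a constant $C_*$ such that, for all large $N$, there is a polynomial $B$ of degree $N+3$ in each variable with the following properties.*

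*(i) We have $cW\le B\le C(1+|x|)^{2n/A}$ at $t=\phi(x)$. Each derivative of $B$ is bounded on $\phi(X')$, uniformly in $N$.*

*(ii) Let $E$ be twice continuously differentiable, and let $\theta>0$. Suppose $|t^\alpha\partial^\alpha E(t)|\le\theta W(t)$ for $|\alpha|=1,2$ at the point $t=\phi(x)$. Then for every $\lambda\ge C_*\theta$, the function $(E+\lambda B)\circ\phi$ has non-negative gradient and negative semidefinite Hessian at $x$.*

*Proof.* In each coordinate, let $b(t)$ be the value of $-\phi\phi''/(\phi')^2$ at $x=\phi^{-1}(t)$. By the chain rule, the Hessian of $V\circ\phi$ equals $-DM(V)D$, where $D=\operatorname{diag}(\phi_i'/\phi_i)$ and
$$M(V)=\operatorname{diag}(b_it_i\partial_iV)-(t_it_j\partial_i\partial_jV)_{i,j}.$$
So in (ii) we must show that $V=E+\lambda B$ has $\nabla V\ge0$ and $M(V)\succeq0$.

On $[a_0,\infty)$, the inequality $\eta'\le0$ is equivalent to $b\ge1/\eta-1$. Hence $b\ge4nJ-1$ there. With $t_*=\tau_{11}$, it follows that
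$$b\ge2n(J+10)\quad\text{on }[t_*,t_\infty). \tag{A.6}$$

*Step 1.* We find one polynomial $q$, independent of $N$, with $q(1)=0$, $q'\ge c$ on $[1,\infty)$, and $tq''<bq'$ on $[1,t_\infty)$.

Choose a smooth, compactly supported $\beta\ge0$ with $t\beta(t)>-b(t)$ on $[1,t_*]$. Put $R_0(t)=\exp(-\int_1^t\beta)$. Then $R_0\ge c$, and $tR_0'<bR_0$ on $[1,t_\infty)$. Apply Claim A.2 in one variable to a smooth even extension of $R_0(w^2)$, $w\ge1$. It gives polynomials $P$ such that $E=P-R_0$ satisfies $|E|,|tE'|\le\epsilon H$ on $[1,\infty)$, where $\epsilon\to0$ as $N\to\infty$.

Put $Y=E+2\epsilon H$, so that $Y\ge\epsilon H$ and $R=R_0+Y$ is a polynomial with $R\ge c$. On $[t_*,t_\infty)$, (A.1) and (A.6) give
$$tY'\le(2J+11)\epsilon H\le bY .$$
On $[1,t_*]$, $Y\to0$ in $C^1$. So for one sufficiently large value of $N$, we have $tR'<bR$ throughout $[1,t_\infty)$. Fix this $R$ and let $q(t)=\int_1^tR$.

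*Step 2.* Now let $N$ be arbitrary, with $N+3>\deg q$. Put $G=1+\kappa q+\kappa'H$, $g=tG'/G$ and $r=tG''/G'$. We choose $\kappa,\kappa',\delta\in(0,1]$, independent of $N$, so that
$$g\ge\delta,\qquad r+(n-1)g\le b-\delta(1+|b|)\qquad\text{on }[1,t_\infty). \tag{A.7}$$

The ratios $tq''/q'$ and $tq'/q$ are bounded on $[t_*,\infty)$, while $J\to\infty$ as $t\to t_\infty$. So both are at most $J+10$ beyond some $t_{**}\in[t_*,t_\infty)$. By (A.1), $r$ and $g$ are then at most $J+10$ beyond $t_{**}$, whatever $\kappa$ and $\kappa'$ may be. By (A.6), on that range
$$r+(n-1)g\le b/2\le b-(1+b)/4 .$$

On $[1,t_{**}]$, first set $\kappa'=0$. Then $r+(n-1)g=tq''/q'+O(\kappa)$, which is less than $b$ for a small fixed $\kappa$. Since $H$ is bounded in $C^2$ on this interval uniformly in $N$, a small fixed $\kappa'>0$ preserves the inequality with a uniform gap.

For the first part of (A.7), note that $tq'\ge c(1+q)$ on $[1,\infty)$ and $tH'\ge3H$. Hence $tG'\ge cG$. This proves (A.7), and we may use the same $\delta$ in all coordinates.

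*Step 3.* Let $B(t)=\prod_iG_i(t_i)$. Property (i) follows from Claim A.1 and the fact that $\phi_i$ grows more slowly than any power of $x_i$.

Write $\mathbf g=(g_1,\dots,g_n)^\top$. We have $t_i\partial_iB=g_iB\ge\delta B$, and
$$B^{-1}(t_it_j\partial_i\partial_jB)_{i,j}=\mathbf g\mathbf g^\top+\operatorname{diag}(g_ir_i-g_i^2)\preceq\operatorname{diag}\big(g_i(r_i+(n-1)g_i)\big),$$
because $\mathbf g\mathbf g^\top\preceq n\operatorname{diag}(g_i^2)$. By (A.7),
$$M(B)\succeq\delta^2B\operatorname{diag}(1+|b_i|).$$
The hypothesis of (ii) gives $t_i\partial_iE\ge-\theta W$ and $M(E)\succeq-n\theta W\operatorname{diag}(1+|b_i|)$. Since $B\ge cW$, property (ii) holds with $C_*=n/(c\delta^2)$. $\square$

The last claim does not require (2).

**Claim A.4** *Let $k\ge1$, and let $P$ be a univariate polynomial of degree at most $k$ with $|P(\phi_i(x))|\le1+x$ for all $x\ge0$. For $j\le2$ and every $m$, the Taylor polynomial of $P^{(j)}$ of degree $m$ at $t=1$ is within $2^{-m}e^{C\rho_i(k)}$ of $P^{(j)}$ on $[1,2]$.*

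*Proof.* For $y\ge0$, put $w_y=(\phi_i(e^y)-1)^{1/2}$. Since $\phi_i(1)>1$, we have $w_y\ge c\,\phi_i(e^y)^{1/2}$. If $|w|\le w_k$ and $1+w^2=\phi_i(x)$, then $\log^+|P(1+w^2)|\le\log2+\log^+x$.

A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(2z)^k$ at any $z\ge1$, by Chebyshev's inequality. Applying this on the interval $[1,1+w_k^2]$ gives
$$\log^+|P(1+w^2)|\le\log2+k+k\log(4w^2/w_k^2),\qquad|w|>w_k .$$
The function equal to $\log^+x$ for $|w|\le w_k$, and to $k$ elsewhere, exceeds a level $y\in(0,k)$ exactly when $|w|>w_y$. Integrating over levels, we get
$$I:=\int_{\mathbb R}\frac{\log^+|P(1+w^2)|}{1+w^2}\,dw\le\pi\log2+2\int_0^k\frac{dy}{w_y}+\frac{Ck}{w_k}\le C\rho_i(k).$$

Let $Q$ be obtained from $P(1+z^2)$ by reflecting its zeros in the upper half-plane. Then $|P(1+z^2)|\le|Q(z)|$ for $\operatorname{Im}z\ge0$, and $|Q(a+\mathrm iy)|$ is non-decreasing in $y\ge0$. For $z=a+\mathrm iy$ with $|z|\le2$ and $y\ge0$, Poisson's formula gives
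$$\log|P(1+z^2)|\le\log|Q(a+2\mathrm i)|\le CI .$$
So $|P|\le e^{C\rho_i(k)}$ on the complex disc $|t-1|\le4$. By Cauchy's estimates, $P^{(j)}$ satisfies a bound of the same form on $|t-1|\le2$. Its $l$'th Taylor coefficient is therefore at most $2^{-l}e^{C\rho_i(k)}$ in modulus. Summing over $l>m$ proves the claim. $\square$
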